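# THE NUMBER OF BANDWIDTHS ALLOWED BY POSITIVE DEFINITENESS IN HIGH-DIMENSIONAL NONPARAMETRIC COVARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entries of a covariate-dependent covariance matrix may differ in smoothness, yet smoothing them with different bandwidths can destroy positive definiteness. We determine how far the two requirements can be reconciled when the matrix is estimated at an interior point of a $d$-dimensional design. Let the entries be divided into $K$ known groups, each with an unknown Hölder exponent in $[\beta_0,2]$. For $n$ independent observations with well-conditioned covariances and concentrated quadratic forms, we construct a positive definite estimator that gives every group the max-norm accuracy of its own best bandwidth, among those whose windows hold at least a constant multiple of $K\log n+\log^3n$ observations. This floor does not involve the dimension, and no sparsity is needed.

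For Gaussian data with uniform design, polynomially growing dimension, and groupings such as single entries, pairs of sectors or lags, we characterize up to constants all rate profiles attainable by positive semidefinite estimators. In this setting, full adaptation is possible if and only if $K=O\{(n/\log n)^{2\beta_0/(2\beta_0+d)}\}$. Once $K\ge(n/\log n)^{4/(4+d)}$, every attainable profile is matched by a single-bandwidth smoother.

*MSC 2020 subject classifications:* Primary 62G05, 62H12; secondary 62C20.

*Keywords and phrases:* Nonparametric covariance model, positive definiteness, multiple bandwidths, adaptation, minimax lower bound.

## 1. Introduction

Portfolio risk assessment and the analysis of brain connectivity call for an estimate of a $p\times p$ conditional covariance matrix $\Sigma(u)$. The estimate should be positive definite, since it will be inverted or used to compute variances. It should also respect differences in smoothness: some covariances hardly move with $u$, while others change rapidly.

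These demands conflict. The kernel estimator of Yin et al. [17] is positive semidefinite because all its entries share one bandwidth, and the thresholded version of Chen and Leng [6] keeps that common bandwidth. Cholesky parametrizations [5, 7] permit several bandwidths, but these act on the factors rather than on the entries. Zhang and Li [18] take the conflict as their starting point. They use one bandwidth for the variances and another for the correlations, and prove consistency for sparse matrices with bandwidths of the same order. Their proposal raises a basic question: how many different bandwidths can a positive definite estimator afford?

In this paper we answer that question. Divide the entries into $K$ known groups of unknown smoothness, and measure the error of each group in the max norm. Under the conditions of Section 3, a window containing $nh^d$ observations supports about $nh^d/\log n$ bandwidths, whatever the dimension. There are three parts to this result.

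1. For independent observations with well-conditioned covariances and concentrated quadratic forms, an arbitrary preliminary estimator can be made positive definite while the error of every group is preserved up to a constant factor and the bias of the added observations. The repair takes $O(K\log n+\log^3n)$ further observations for every $p$ (Theorems 3.1 and 3.2).
2. For Gaussian data with uniform design and the natural groupings, no positive semidefinite estimator adapts at scales whose windows hold far fewer than $K\log n$ observations. If it resolves rough groups at such a scale, it incurs the noise of that scale even on constant groups (Theorem 3.3).
3. In the same Gaussian model, with $p$ polynomial in $n$ and exponents in $[\beta_0,2]$, these bounds describe all attainable rate profiles. Each is matched either by the repaired estimator or by a single-bandwidth smoother (Theorem 3.4).

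Earlier work on positive definiteness addresses different requirements. Projection onto the positive semidefinite cone preserves the error in one chosen norm [3], but it may transfer error from one group to another. Guillot and Rajaratnam [10] study algebraically when thresholding retains positive definiteness. Xue, Ma and Zou [16] impose the constraint in a penalized estimator and bound its total Frobenius error. To our knowledge, neither the dimension-free repair nor the limit on the number of bandwidths has appeared before.

Several ingredients are borrowed. The preliminary estimator is Lepski's method [12], in the form given by Goldenshluger and Nemirovski [9]. The repair follows the logic of Blackwell approachability [1] and online multiobjective optimization [11], with the linear weight update of Cesa-Bianchi, Mansour and Stoltz [4]. Those methods require bounded payoffs, whereas ours can be of order $\sqrt p$, and most of our analysis is devoted to removing this dependence. The changes of measure in the lower bound are in the spirit of Brown and Low [2].

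Section 2 constructs the estimators and Section 3 states the theory. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We write $\langle X,Z\rangle=\operatorname{tr}(XZ)$ for symmetric matrices. The spectral, unnormalized Frobenius, entrywise maximum and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$. The Euclidean norm is $|\cdot|$, and $X\succeq Z$ means that $X-Z$ is positive semidefinite. We take $n\ge3$.

## 2. Methodology

Consider the model
$$
y_i=\mu(u_i)+\Sigma(u_i)^{1/2}\varepsilon_i,\qquad i=1,\dots,n,
$$
where $u_i\in[-1,1]^d$. Given the design, the $\varepsilon_i\in\mathbb R^p$ are independent, with mean zero and covariance $I_p$. The target is $\Sigma(0)=(\sigma_{jk}(0))$. Here $\mu$ is the unknown part of the mean that remains after an estimate from independent data has been subtracted. Its coordinates are bounded by $\rho$, and $\rho=0$ if the mean is known. The constants $c_0,\lambda,\Lambda,\nu,\rho$ used below are those of Conditions (C1)–(C3) and are treated as known. Put $R=\Lambda+1$.

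Let $\mathcal P$ be a partition of the index pairs $\{j,k\}$, $1\le j\le k\le p$, into $K$ groups. For $g\in\mathcal P$, let $X_g$ be the matrix $X$ with all entries outside $g$ set to zero, and let $\mathbb S_g$ be the space of such symmetric matrices. A *sector partition* divides the variables into $q$ sectors and has one group for each unordered pair of sectors, so that $K=q(q+1)/2$.

Let $\|\cdot\|_\circ$ be the Frobenius norm. For a sector partition it may instead be the spectral norm. In either case,
$$
\|X_g\|_\circ\le\|X\|_\circ,\qquad \|X\|\le\sqrt{2K}\max_g\|X_g\|_\circ. \tag{2.1}
$$
For sectors, the second inequality holds because the spectral norm of a matrix with $q\times q$ blocks is at most $q$ times the largest block norm.

*A single-bandwidth estimator.* Split the sample into two halves, and put $T(h)=\lceil c_0nh^d\rceil$. Within a half, use the design to form $T(h)$ disjoint batches, each with one point in every open orthant of $[-h,h]^d$. The origin lies in the convex hull of each batch, since no linear functional is positive on all its points. Choose convex weights $\omega_i$ with $\sum\omega_iu_i=0$ in each batch, and set
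$$
Y_t=\sum_{i\in\text{batch }t}\omega_iy_iy_i^\top,\qquad S_h=\frac1{T(h)}\sum_{t=1}^{T(h)}Y_t. \tag{2.2}
$$
The estimator $S_h$ is positive semidefinite.

*An entrywise preliminary estimator.* Compute $S_h$ from the first half. Let $h_{\min}=(\log^2n/n)^{1/d}$, and let $\mathcal G$ consist of the values $h=2^{-i}\in[h_{\min},1]$ with $T(h)\ge4\log(np)$. Put
$$
r(h)=8\nu\{\log(np)/T(h)\}^{1/2}.
$$
For each entry, intersect the intervals $[S_{h,jk}-2r(h),\,S_{h,jk}+2r(h)]$ in increasing order of $h\in\mathcal G$, stopping before the intersection becomes empty. Let $\tilde\sigma_{jk}$ be the midpoint of the result, truncated to $[-R,R]$, or zero if $\mathcal G$ is empty. The matrix $\tilde\Sigma=(\tilde\sigma_{jk})$ may be indefinite.

*Positive definite repair.* The inputs are symmetric matrices $Y_1,\dots,Y_T$, a number $\ell\ge1$, and, for each group, a chain of nonempty closed convex sets
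$$
\mathbb S_g=A_{g,0}\supseteq A_{g,1}\supseteq\dots\supseteq A_{g,L}.
$$
Each of the $M=K(L+1)$ indices $a=(g,l)$ represents the claim that group $g$ of the target lies in $A_a$. We seek a positive definite matrix that honours all true claims, without knowing which they are.

Let $f_a(X)$ be the least $r\ge0$ for which
$$
X_g=A+E+E',\quad A\in A_a,\quad E,E'\in\mathbb S_g,\quad\|E\|_\circ\le\nu r,\quad\|E'\|_{\max}\le\nu\rho r. \tag{2.3}
$$
This is the distance from $X_g$ to a convex set in a norm, so $f_a$ is finite and convex. Put
$$
\mathcal B=\{X:X\succeq\lambda I_p,\ \|X\|_{\max}\le R\},\qquad\eta=\sqrt{\ell/T},\qquad D=\frac1{8\eta}.
$$
Let $\chi$ equal $1$ on $(-\infty,D/4]$, equal $0$ on $[D/2,\infty)$, and be linear in between. Initially all claims are active, with weights $w_{1,a}=1$. Round $t=1,\dots,T$ has three steps, in which sums and minima run over the active claims.

Step 1. Put $W_t=\sum_aw_{t,a}$ and $\pi_{t,a}=w_{t,a}/W_t$. Let $X_t$ minimize
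$$
\sum_a\Big\{\pi_{t,a}f_a(X)+\frac{(f_a(X)-D)_+^2}{2D}\Big\}
$$
over $\mathcal B$, and write $f_{t,a}=f_a(X_t)$. The optimality condition of this convex program supplies subgradients $Z_{t,a}\in\partial f_a(X_t)$ such that
$$
\sum_a\Big\{\pi_{t,a}+\frac{(f_{t,a}-D)_+}{D}\Big\}\langle Z_{t,a},X_t-X\rangle\le0\qquad\text{for all }X\in\mathcal B. \tag{2.4}
$$
These choices are made measurably, without looking at $Y_t,\dots,Y_T$.

Step 2. Compute the scores and the step size
$$
\hat s_{t,a}=f_{t,a}+\langle Z_{t,a},Y_t-X_t\rangle,\qquad\gamma_t=\min_a\chi(\hat s_{t,a}).
$$

Step 3. Set $w_{t+1,a}=w_{t,a}\{1+\eta\gamma_t(f_{t,a}-\hat s_{t,a})\}$. Permanently deactivate every claim with $\hat s_{t,a}>2\ell$.

After the last round, put $\bar X=\sum_t\gamma_tX_t/\sum_t\gamma_t$. For each $g$, take the largest $l$ with $f_{g,l}(\bar X)\le1100\eta$. Decompose $\bar X_g=A+E+E'$ as in (2.3) with $r=1100\eta$, and set $\hat\Sigma_g=A+E'$. The output is $\hat\Sigma=\sum_g\hat\Sigma_g$.

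*The proposed estimator.* With a constant $C_*$ supplied by Theorem 3.2, let
$$
h_*=\{C_*(K+\log^2n)\log n/n\}^{1/d}.
$$
Apply the repair to the $T(h_*)$ matrices $Y_t$ formed from the second half at bandwidth $h_*$. Use $\ell=4\log n$, $L=\lceil\log_2n\rceil$ and
$$
A_{g,l}=\{X\in\mathbb S_g:\|X-\tilde\Sigma_g\|_{\max}\le4R\,2^{-l}\},\qquad1\le l\le L. \tag{2.5}
$$

## 3. Theory

The upper bounds are conditional on the design and use the following conditions.

**(C1)** For every $h\in[h_{\min},1]$, each half of the sample has at least $c_0nh^d$ design points in each open orthant of $[-h,h]^d$, where $c_0>0$.

**(C2)** For all $u$, $\lambda I_p\preceq\Sigma(u)\preceq\Lambda I_p$ and $\max_j|\mu_j(u)|\le\rho\le1$, where $\lambda>0$.

**(C3)** Let $\|\cdot\|_\circ^*$ be the dual of $\|\cdot\|_\circ$, and put $N(Z)=\nu(\|Z\|_\circ^*+\rho\|Z\|_1)$. Each $Y=y_iy_i^\top$ satisfies
$$
\mathbb E\exp\langle Z,Y-\mathbb EY\rangle\le\exp\{N(Z)^2\}\qquad\text{whenever }N(Z)\le1. \tag{3.1}
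$$

For an i.i.d. design with density bounded below, (C1) holds with probability tending to one, by Chernoff's bound at dyadic bandwidths.

Under (C2), Condition (C3) holds with $\nu$ free of $p$ if $\varepsilon_i$ has independent, uniformly sub-Gaussian coordinates. Indeed, the Hanson–Wright inequality [13] bounds the sub-exponential norm of the quadratic part by $C\Lambda\|Z\|_F$. That of the linear part $2\mu^\top Z\Sigma^{1/2}\varepsilon_i$ is at most $C\sqrt\Lambda\,|Z\mu|\le C\sqrt\Lambda\,\rho\|Z\|_1$. For sector partitions we may take $\|\cdot\|_\circ^*$ to be the nuclear norm. Diagonalizing $Z$ then verifies (C3) for all uniformly sub-Gaussian vectors, even with dependent coordinates.

Define the bias and the error bound at bandwidth $h$ by
$$
b_{jk}(h)=\inf_{v\in\mathbb R^d}\sup_{u\in[-h,h]^d}|\sigma_{jk}(u)-\sigma_{jk}(0)-v^\top u|,
$$
$$
\mathcal R_{jk}(h)=b_{jk}(h)+\sqrt{\frac{\log(np)}{nh^d}}+\rho^2,\qquad\mathcal R_g(h)=\max_{\{j,k\}\in g}\mathcal R_{jk}(h).
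$$
In Proposition 3.1 and Theorem 3.2, the constants depend only on $d,c_0,\lambda,\Lambda,\nu$. The proposition is of a standard type.

**Proposition 3.1.** *Under (C1)–(C3), with probability at least $1-2n^{-3}$,*
$$
|\tilde\sigma_{jk}-\sigma_{jk}(0)|\le C\inf_{2h_{\min}\le h\le1}\mathcal R_{jk}(h)\qquad\text{for all }j,k.
$$
*For each fixed $h\in[h_{\min},1]$ with $T(h)\ge4\log(np)$, the bounds $|S_{h,jk}-\sigma_{jk}(0)|\le C\mathcal R_{jk}(h)$ hold for all $j,k$ with probability at least $1-2n^{-3}$.*

Our first main result concerns the repair. The dimension appears nowhere in its sample size requirement.

**Theorem 3.1.** *Let $Y_1,\dots,Y_T$ be independent, satisfy (3.1), and have means $\theta_t\in\mathcal B$. Let the sets $A_{g,l}$ be nonrandom, and call $(g,l)$ valid if $(\theta_t)_g\in A_{g,l}$ for all $t$. Suppose that*
$$
T\ge2M+10^7\{(\nu/\lambda)^2K\ell+\ell^3\}. \tag{3.2}
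$$
*Then $\hat\Sigma\succeq\lambda I_p/2$ always. With probability at least $1-3MTe^{-\ell}$, the matrix $\hat\Sigma_g$ lies within max-norm distance $\lambda\rho/\sqrt K$ of $A_{g,l}$, simultaneously for all valid $(g,l)$. In particular, if $\rho=0$, it lies in every valid set.*

For example, let $Y_t=y_ty_t^\top$ for centred i.i.d. data, and let $\tilde\Sigma$ be any estimator computed from an independent sample. Choose any norm on each $\mathbb S_g$, and use the balls of radii $r_0,r_0/2,\dots,2^{1-L}r_0$ around $\tilde\Sigma_g$. Every group with initial error at most $r_0$ then ends with at most three times that error, plus $2^{1-L}r_0$.

**Theorem 3.2.** *Under (C1)–(C3), there are constants $C_*,C$ such that the following holds for every $p$ and every partition with $h_*\le1$. The proposed estimator satisfies $\hat\Sigma\succeq\lambda I_p/2$ and, with probability at least $1-1/n$,*
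$$
\|\hat\Sigma_g-\Sigma_g(0)\|_{\max}\le C\Big\{\inf_{h_*\le h\le1}\mathcal R_g(h)+\frac{\rho}{\sqrt K}\Big\}\qquad\text{for all }g\in\mathcal P. \tag{3.3}
$$

If $\rho$ has the usual uniform order $\{\log(np)/n\}^{2/(4+d)}$ for twice differentiable means (cf. [14]), the terms in $\rho$ leave the rates for all Hölder exponents $\beta\le2$ unchanged.

We turn to lower bounds, for which we use a submodel.

**(C4)** The $u_i$ are i.i.d. uniform on $[-1,1]^d$, the $\varepsilon_i$ are standard Gaussian and independent of the design, $\mu=0$, and $I_p/2\preceq\Sigma(u)\preceq2I_p$ for all $u$.

For $\beta\le1$, let $\mathcal H(\beta)$ consist of the functions with $|f(u)-f(v)|\le|u-v|^\beta$. For $1<\beta\le2$, require instead $|\nabla f(u)-\nabla f(v)|\le|u-v|^{\beta-1}$. In both cases $\sigma_{jk}\in\mathcal H(\beta)$ implies $b_{jk}(h)\le dh^\beta$. Fix $\beta_0\in(0,2)$ and put
$$
\tau(h)=\sqrt{\frac{\log n}{nh^d}},\qquad h_\beta=\Big(\frac{\log n}n\Big)^{1/(2\beta+d)},\qquad h_{\mathcal P}=\Big(\frac{K\log n}n\Big)^{1/d}.
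$$
Thus $\tau(h_\beta)=h_\beta^\beta$.

Let $m_{\mathcal P}$ be the largest size of a set $J\subseteq\{1,\dots,p\}$ whose pairs of distinct elements all lie in different groups. Call a group *constant* if none of its entries depends on $u$. Let $\mathcal C_\beta$ be the set of functions $\Sigma(\cdot)$ allowed by (C4) that have unit diagonal and all entries in $\mathcal H(\beta)$.

**Theorem 3.3.** *Under (C4), there are $c>0$ and $n_0$, depending only on $d$ and $\beta_0$, with the following property. Let $n\ge n_0$, $\beta\in[\beta_0,2]$ and $h\in[h_\beta,h_2]$, and consider any positive semidefinite estimator of $\Sigma(0)$.*

*(i) If $nh^d\le c\,m_{\mathcal P}^2\log n$, there is $\Sigma\in\mathcal C_\beta$ under which, with probability at least $3/4$, either some entry has error above $ch^\beta$, or some entry of a constant group has error above $c\tau(h)$.*

*(ii) If $nh^d\le c\,m_{\mathcal P}^2$, there is $\Sigma\in\mathcal C_\beta$ under which either some entry has root mean squared error above $ch^\beta$, or some entry of a constant group has root mean squared error above $c(nh^d)^{-1/2}$.*

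Part (ii) shows that the obstruction is not caused by asking for simultaneous guarantees.

A *profile* is a function $\psi:[\beta_0,2]\to(0,\infty)$. An estimator *attains* $\psi$ if
$$
\mathbb P_\Sigma\{\|\hat\Sigma_g-\Sigma_g(0)\|_{\max}\le\psi(\beta_g)\text{ for all }g\}\ge1/2
$$
for every choice of exponents $\beta_g\in[\beta_0,2]$ and every $\Sigma$ allowed by (C4) whose entries in group $g$ belong to $\mathcal H(\beta_g)$. Define
$$
\psi^*(\beta)=(h_\beta\vee h_{\mathcal P})^\beta,\qquad\psi_h(\beta)=h^\beta+\tau(h).
$$

**Theorem 3.4.** *Assume (C4), $n^{a_1}\le p\le n^{a_2}$ and $m_{\mathcal P}^2\ge a_3K$, where $a_1,a_2,a_3>0$. There are positive constants $c,C,n_0$, depending only on $d,\beta_0,a_1,a_2,a_3$, such that the following hold for $n\ge n_0$.*

*(i) Each of the profiles $C\psi^*$ and $C\psi_h$, $h\in[h_{\beta_0},h_2]$, is attained by a positive semidefinite estimator.*

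*(ii) If a positive semidefinite estimator attains $\psi$, then either $\psi\ge c\psi^*$ on $[\beta_0,2]$, or there is one $h\in[h_{\beta_0},h_2]$ such that $\psi\ge c\psi_h$ on $[\beta_0,2]$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.4, a fixed multiple of the minimax profile $\beta\mapsto(\log n/n)^{\beta/(2\beta+d)}$ is attained by positive semidefinite estimators for all large $n$ if and only if*
$$
K=O\{(n/\log n)^{2\beta_0/(2\beta_0+d)}\}.
$$
*If $n\ge n_0$ and $K\ge(n/\log n)^{4/(4+d)}$, every profile attained by such an estimator is at least a constant multiple of some single-bandwidth profile $\psi_h$.*

## 4. Examples

*Three groupings.* If every entry is its own group, then $m_{\mathcal P}=p$. For $q$ sectors, taking one variable from each gives $m_{\mathcal P}\ge q$. If entries are grouped by the lag $|j-k|$, then $m_{\mathcal P}\ge c\sqrt p$, because $\{1,\dots,p\}$ contains a set of that size with distinct positive differences [8]. Theorem 3.4 covers all three cases. For $d=1$ and $\beta_0=1$, it gives the following thresholds.

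| Grouping | $K$ | Full adaptation is possible exactly when |
|---|---|---|
| Single entries | $p(p+1)/2$ | $p=O\{(n/\log n)^{1/3}\}$ |
| Lags | $p$ | $p=O\{(n/\log n)^{2/3}\}$ |
| Pairs of sectors | $q(q+1)/2$ | $q=O\{(n/\log n)^{1/3}\}$, for any polynomial $p$ |

*The source of the loss.* In the setting of Theorem 3.4, the possibly indefinite estimator $\tilde\Sigma$ attains a multiple of the minimax profile for every $K$. If the exponents are known, the same rates are obtained by choosing a positive semidefinite matrix within $Ch_{\beta_g}^{\beta_g}$ of $\tilde\Sigma$ on each group. Such a matrix exists with high probability, because $\Sigma(0)$ is one. The loss therefore arises only when positive definiteness and adaptation are required together.

*Variances and correlations.* The separation made by Zhang and Li [18] reflects a real asymmetry. Move each diagonal entry of the proposed estimator towards $\tilde\sigma_{jj}$ by at most $\lambda/4$. The result is at least $\lambda I_p/4$. Whenever both estimators have diagonal errors at most $\lambda/8$, the new diagonal equals that of $\tilde\Sigma$, so all $p$ variances receive their own bandwidths without being counted separately in $K$. In contrast, Theorem 3.3 holds even when all variances are known to equal one.

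## 5. Discussion and conclusion

In the models considered here, the cost of positive definiteness is governed by the number of separately smoothed groups. Below the threshold in Corollary 3.1 it affects only constants, even when $p$ is much larger than $n$. Above it, one must either oversmooth the roughest groups or accept the rates of a common bandwidth.

The results concern one interior point, known groups, exponents at most two and conditionally independent errors. They do not cover the serially dependent errors considered in [18], or pervasive factors with growing eigenvalues. The upper and lower bounds need not match when $m_{\mathcal P}^2$ is much smaller than $K$. Finally, the repair uses known bounds on the model and large numerical constants, and we have not studied its finite-sample performance.

## APPENDIX A: PROOFS

**Proof of Proposition 3.1.** By Jensen's inequality, the matrices $Y_t$ in (2.2) satisfy (3.1). Since $\sum\omega_iu_i=0$, their means satisfy
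$$
\theta_t\in\mathcal B,\qquad|\theta_{t,jk}-\sigma_{jk}(0)|\le b_{jk}(h)+\rho^2. \tag{A.1}
$$
An entry of a symmetric matrix is its inner product with a matrix $Z$ having $\|Z\|_\circ^*\le1$ and $\|Z\|_1=1$, so $N(Z)\le2\nu$. Chernoff's bound gives
$$
\mathbb P\{|S_{h,jk}-\mathbb ES_{h,jk}|>4\nu\sqrt{x/T(h)}\}\le2e^{-x},\qquad0<x\le T(h).
$$
Take $x=4\log(np)$. A union bound proves the assertion about $S_h$. Since $|\mathcal G|\le n$, it also shows that, with probability at least $1-2n^{-3}$, all entries deviate from their means by at most $r(h)$ for all $h\in\mathcal G$.

On this event, fix an entry and write $b(h)=b_{jk}(h)+\rho^2$, a nondecreasing function. Suppose first that $\mathcal G$ is nonempty, and let $h'$ be its largest element with $b(h')\le r(h')$. All intervals up to $h'$ contain $\sigma_{jk}(0)$, so the error is at most $4r(h')$. For grid values $h\le h'$ we have $r(h)\ge r(h')$. For grid values $h>h'$,
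$$
b(h)\ge b(2h')>r(2h')\ge2^{-d/2}r(h').
$$
If no such $h'$ exists, the first interval bounds the error by $4b(\min\mathcal G)$. In both cases the error is at most $C\min_{h\in\mathcal G}\{b(h)+r(h)\}$.

Now take any $h\in[2h_{\min},1]$. If the dyadic value in $(h/2,h]$ belongs to $\mathcal G$, the last bound is at most $C\mathcal R_{jk}(h)$. Otherwise $\log(np)/(nh^d)$ is bounded below, and the trivial bound $2R$ suffices. ∎

**Proof of Theorem 3.1.** We proceed in five steps.

*Step 1: Deterministic properties.* Condition (3.2) implies
$$
6\ell\le D/4,\qquad4\ell^3\le T,\qquad M\le T/2,\qquad1100\nu\eta\le\frac{\lambda}{2\sqrt{2K}}. \tag{A.2}
$$
If $\gamma_t>0$, all active scores are below $D/2$. Every update factor is therefore at least $15/16$, and the weights stay positive. The claims $(g,0)$ have score zero and remain active.

In a round with no deactivation, $\gamma_t=1$. Hence $\sum_t\gamma_t\ge T-M\ge T/2$, and $\bar X$ is a well-defined element of $\mathcal B$. By (2.1) and (A.2), $\|\hat\Sigma-\bar X\|\le\lambda/2$. This proves $\hat\Sigma\succeq\lambda I_p/2$.

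The sets in each chain are nested, and $1100\nu\rho\eta\le\lambda\rho/\sqrt K$. It therefore remains to show that, with the stated probability,
$$
f_a(\bar X)\le1100\eta\qquad\text{for every valid }a. \tag{A.3}
$$
We may assume $\log M\le\ell$, since otherwise the probability bound is empty.

*Step 2: Concentration.* For active claims, write $\hat s_{t,a}=s_{t,a}+\xi_{t,a}$, where
$$
s_{t,a}=f_{t,a}+\langle Z_{t,a},\theta_t-X_t\rangle,\qquad\xi_{t,a}=\langle Z_{t,a},Y_t-\theta_t\rangle.
$$
Put $\xi_{t,a}=0$ for inactive claims, and $\xi_{t,0}=\sum_a\pi_{t,a}\xi_{t,a}$. By convexity $s_{t,a}\le f_a(\theta_t)$, so $s_{t,a}\le0$ for valid claims.

By (2.1), $f_a(X+E+E')\le f_a(X)+1$ whenever $\|E\|_\circ\le\nu$ and $\|E'\|_{\max}\le\nu\rho$. Thus every subgradient $Z$ satisfies $\langle Z,E+E'\rangle\le1$, and taking the supremum gives $N(Z)\le1$. Let $\mathbb E_{t-1}$ denote expectation given $Y_1,\dots,Y_{t-1}$. For every $a$, including $a=0$, we obtain
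$$
\mathbb E_{t-1}e^{z\xi_{t,a}}\le e^{z^2}\quad(|z|\le1),\qquad\text{and hence}\qquad\mathbb E_{t-1}\xi_{t,a}^2\le2. \tag{A.4}
$$

Let $\mathcal D_t$ be the set of active claims with $s_{t,a}>2\ell$. It is determined by the past. Put $\zeta_t=\max_{a\in\mathcal D_t}|\xi_{t,a}|$, with $\zeta_t=0$ if $\mathcal D_t$ is empty. We claim that, with probability at least $1-3MTe^{-\ell}$, the following hold for all $a$, including $a=0$:
$$
\max_t|\xi_{t,a}|\le2\ell,\qquad\eta\Big|\sum_t\gamma_t^0\xi_{t,a}\Big|\le2\ell,\qquad\sum_t\xi_{t,a}^2\le5T,\qquad\sum_t\zeta_t^2\le3T. \tag{A.5}
$$
Here $\gamma_t^0=\min_a\chi(s_{t,a})$ is the noiseless step size, which is also determined by the past.

The first bound fails with probability at most $2MTe^{1-2\ell}\le2MTe^{-\ell}$; the case $a=0$ follows from the others. For the second, (A.4) gives $\mathbb E\exp(\pm\eta\sum_t\gamma_t^0\xi_{t,a})\le e^\ell$, so it fails with probability at most $2(M+1)e^{-\ell}$.

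For the last two bounds, let $V_t\in[0,4\ell^2]$ be adapted. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\{\sum_{i\le t}(V_i-2\mathbb E_{i-1}V_i)/(4\ell^2)\}$ is a supermartingale. Thus, except with probability $e^{-\ell}$,
$$
\sum_tV_t\le2\sum_t\mathbb E_{t-1}V_t+4\ell^3.
$$
Apply this to $\xi_{t,a}^2\wedge4\ell^2$ and to $\zeta_t^2\wedge4\ell^2$. Their conditional means are at most $2$ and $2|\mathcal D_t|$. When the first bound in (A.5) holds, the truncations have no effect and every member of $\mathcal D_t$ is deactivated in round $t$. Then $\sum_t|\mathcal D_t|\le M\le T/2$, and the last two bounds follow from (A.2).

The total failure probability is at most $(2MT+3M+4)e^{-\ell}\le3MTe^{-\ell}$. From now on we assume (A.5). In particular, valid claims are never deactivated.

*Step 3: The random step size.* If an active claim is not in $\mathcal D_t$, both $s_{t,a}$ and $\hat s_{t,a}$ are at most $4\ell\le D/4$, where $\chi=1$. The function $\chi$ has Lipschitz constant $4/D=32\eta$, so $|\gamma_t-\gamma_t^0|\le32\eta\zeta_t$. By (A.5) and the Cauchy–Schwarz inequality,
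$$
\eta\Big|\sum_t\gamma_t\xi_{t,a}\Big|\le2\ell+32\eta^2\sqrt{15}\,T\le126\ell \tag{A.6}
$$
for all $a$, including $a=0$.

*Step 4: The total weight.* Consider a round with $\gamma_t>0$. All active claims then have $s_{t,a}\le D/2+2\ell\le D$. Apply (2.4) with $X=\theta_t$, and note that $\langle Z_{t,a},X_t-\theta_t\rangle=f_{t,a}-s_{t,a}\ge f_{t,a}-D$. This yields
$$
\sum_a\pi_{t,a}(f_{t,a}-s_{t,a})+\frac1D\sum_a(f_{t,a}-D)_+^2\le0.
$$
The first sum is at least $-D$, and the second is nonnegative. Consequently,
$$
\sum_a\pi_{t,a}(f_{t,a}-s_{t,a})\le0,\qquad\max_af_{t,a}\le2D. \tag{A.7}
$$
Deactivation only lowers the total weight, so $W_{t+1}\le W_t(1-\eta\gamma_t\xi_{t,0})$. This also holds when $\gamma_t=0$. By (A.6),
$$
\log W_{T+1}\le\log M+126\ell\le127\ell. \tag{A.8}
$$

*Step 5: The weight of a valid claim.* Fix a valid $a$ and put $v_t=\eta\gamma_tf_{t,a}$. By (A.7), $0\le v_t\le1/4$. Since $s_{t,a}\le0$, the update factor is at least $1+v_t-\eta\gamma_t\xi_{t,a}$, and $\eta|\xi_{t,a}|\le2\eta\ell\le1/2$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
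$$
\log\frac{w_{t+1,a}}{w_{t,a}}\ge\frac{v_t}2-\eta\gamma_t\xi_{t,a}-2\eta^2\xi_{t,a}^2.
$$
Sum over $t$, and use $w_{T+1,a}\le W_{T+1}$ together with (A.5), (A.6) and (A.8):
$$
\frac\eta2\sum_t\gamma_tf_{t,a}\le127\ell+126\ell+10\ell=263\,\eta^2T.
$$
Convexity and $\sum_t\gamma_t\ge T/2$ now give $f_a(\bar X)\le1052\eta$. This proves (A.3). ∎

**Proof of Theorem 3.2.** Choose $C_*$ so large that $h_*\ge2h_{\min}$ and that $T=T(h_*)$ satisfies (3.2). Condition on the first half of the sample. By (A.1), Theorem 3.1 applies. Since $2M\le T\le n$, its failure probability is at most $3/(2n^2)$.

Put
$$
e_g=\|\tilde\Sigma_g-\Sigma_g(0)\|_{\max},\qquad d_g=\max_t\|(\theta_t)_g-\tilde\Sigma_g\|_{\max}.
$$
As $d_g\le2R$, the claim $(g,1)$ is valid. The smallest valid radius in (2.5) is at most $2d_g+4R/n$. By (A.1), $d_g\le e_g+\max_{\{j,k\}\in g}b_{jk}(h_*)+\rho^2$. Hence
$$
\|\hat\Sigma_g-\Sigma_g(0)\|_{\max}\le3e_g+2\max_{\{j,k\}\in g}b_{jk}(h_*)+2\rho^2+\frac{4R}n+\frac{\lambda\rho}{\sqrt K}.
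$$
Proposition 3.1 and the monotonicity of $b_{jk}$ give (3.3). The total failure probability is at most $3/(2n^2)+2/n^3\le1/n$. ∎

The lower bounds need a likelihood ratio estimate.

**Lemma A.1.** *Let $\Sigma_0,\Sigma_1$ satisfy (C4), and let $h\le1$. Suppose that $\Sigma_1(u)-\Sigma_0(u)$ has rank at most two and spectral norm at most $\epsilon\le1/12$, and vanishes outside $[-h,h]^d$. Then the likelihood ratio $\mathcal L=d\mathbb P_1/d\mathbb P_0$ of the sample satisfies $\mathbb E_0\mathcal L^4\le\exp(96nh^d\epsilon^2)$.*

*Proof.* Fix $u$. The matrix $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ has at most two nonzero eigenvalues $t_1,t_2$, with $|t_i|\le2\epsilon\le1/6$. For one observation, the conditional fourth moment is
$$
\prod_{i=1}^2(1+t_i)^{-3/2}(1-3t_i)^{-1/2}\le\exp\{6(t_1^2+t_2^2)\}\le e^{48\epsilon^2}\le1+96\epsilon^2,
$$
where we used $\log(1+x)\ge x-x^2$. The window has probability $h^d$, and the observations are independent. ∎

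Fix a smooth function $\varphi$ supported in $[-1,1]^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Both $\varphi$ and its gradient are bounded and Lipschitz. Hence there is $c_\varphi\in(0,1/2]$ such that $z\varphi(\cdot/h)\in\mathcal H(\beta)$ whenever $|z|\le c_\varphi h^\beta$ and $\beta\in(0,2]$.

**Proof of Theorem 3.3.** We balance a few large negative correlations against many barely detectable positive ones. An estimator that recovers the former must report many of the latter to remain positive semidefinite, and it cannot locate them reliably.

*Step 1: Construction.* Put $\kappa=\beta_0/(5+d)$, and choose $c_1\in(0,c_\varphi]$ with $96c_1^2\le\kappa$. Let $\delta=c_\varphi h^\beta$. Take $\epsilon=c_1\tau(h)$ for part (i), and $\epsilon=c_1(nh^d)^{-1/2}$ for part (ii). Since $h_\beta\le h\le h_2$, we have $\epsilon\le\delta\le n^{-\kappa}$ for large $n$. Put $m=\lceil96/\epsilon\rceil+1$. Then
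$$
n^\kappa\le m\le100/\epsilon\le100\sqrt n/c_1.
$$
With $c=(c_1/100)^2$, the hypothesis of either part gives $m\le m_{\mathcal P}$. Fix a set $J$ of $m$ variables whose $N_0=\binom m2$ pairs lie in different groups.

Put $\alpha=\epsilon/(2\delta+\epsilon)$, so that $\epsilon/3\le\alpha\delta\le\epsilon/2$. Under a prior $\Pi$, assign independent values $x_e$ to these pairs, with
$$
\Pi(x_e=-\delta)=\alpha,\qquad\Pi(x_e=0)=\Pi(x_e=\epsilon)=\frac{1-\alpha}2.
$$
Each $x_e$ has mean zero and variance at most $\epsilon\delta$. Let $\Delta_x$ be the symmetric matrix with these entries and zeros elsewhere, and define
$$
\Sigma_x(u)=I_p+\varphi(u/h)\Delta_x.
$$
Let $\mathcal X$ be the set of $x$ for which $\|\Delta_x\|\le1/4$ and at least $3\alpha N_0/4$ coordinates equal $-\delta$.

We use the matrix Bernstein inequality [15]. For independent centred symmetric $m\times m$ matrices $H_e$ with $\|H_e\|\le\delta$ and $\|\sum_e\mathbb EH_e^2\|\le v$, it states that
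$$
\mathbb P\Big(\Big\|\sum_eH_e\Big\|\ge t\Big)\le2m\exp\{-t^2/(2v+2\delta t/3)\}.
$$
Here we may take $v=m\epsilon\delta\le100\delta$, so $\Pi(\|\Delta_x\|>1/4)\to0$. Also $\alpha N_0\ge16m/\delta\to\infty$, and Chebyshev's inequality handles the second requirement. Thus $\Pi(\mathcal X)\ge1/2$ for large $n$, uniformly in $\beta$ and $h$.

If $x\in\mathcal X$ and $x_e=\epsilon$, let $x^e$ be $x$ with that coordinate set to zero. Both $\Sigma_x$ and $\Sigma_{x^e}$ belong to $\mathcal C_\beta$, and $\Pi(x^e)=\Pi(x)$. Lemma A.1 applies to $\mathcal L_{x,e}=d\mathbb P_x/d\mathbb P_{x^e}$. Whenever a coordinate is zero, the group containing its pair is constant.

*Step 2: The consequence of positive semidefiniteness.* Let $\hat\Sigma\succeq0$ be the estimator. Put
$$
\hat H=\{e:\hat\sigma_e>\epsilon/12\},\qquad H(x)=\{e:x_e=\epsilon\},
$$
where $e$ ranges over the pairs in $J$. Let $\mathcal E_x$ be the event that all entries have error at most $\delta/2$ and that $|\hat\sigma_e|\le\epsilon/12$ whenever $x_e=0$.

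Take $x\in\mathcal X$. On $\mathcal E_x$ we have $\hat H\subseteq H(x)$, and $\hat\sigma_e\le2\delta$ for $e\in\hat H$. Therefore
$$
\sum_e\hat\sigma_e\le-\frac\delta2\cdot\frac{3\alpha N_0}4+\frac{\epsilon N_0}{12}+2\delta|\hat H|\le-\frac{\epsilon N_0}{24}+2\delta|\hat H|\le-2m+2\delta|\hat H|. \tag{A.9}
$$
The diagonal entries are at most $2$. With $\mathbf 1_J$ the indicator vector of $J$,
$$
0\le\mathbf 1_J^\top\hat\Sigma\mathbf 1_J\le-2m+4\delta|\hat H|.
$$
Since $\delta\le1/2$, it follows that $|\hat H|\ge m$ on $\mathcal E_x$.

*Step 3: Part (i).* For $x\in\mathcal X$ and $e\in H(x)$, define
$$
F_{x,e}=\{e\in\hat H\subseteq H(x)\}=\{\hat H\setminus H(x^e)=\{e\}\}.
$$
The map $(x,e)\mapsto(x^e,e)$ is injective. For a fixed value of $x^e$, these events are disjoint as $e$ varies. Hence
$$
\sum_{x,e}\Pi(x)\mathbb P_{x^e}(F_{x,e})\le1.
$$
Step 2, Hölder's inequality and Lemma A.1 now give
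$$
\begin{aligned}
m\sum_{x\in\mathcal X}\Pi(x)\mathbb P_x(\mathcal E_x)
&\le\sum_{x,e}\Pi(x)\,\mathbb E_{x^e}[\mathcal L_{x,e}\mathbf 1_{F_{x,e}}]\\
&\le\Big\{\sum_{x,e}\Pi(x)\,\mathbb E_{x^e}\mathcal L_{x,e}^4\Big\}^{1/4}
\le\{m^2n^{96c_1^2}\}^{1/4}\le m^{3/4}.
\end{aligned}
$$
For large $n$, some $x\in\mathcal X$ therefore has $\mathbb P_x(\mathcal E_x)\le2m^{-1/4}\le1/4$. Since $ch^\beta\le\delta/2$ and $c\tau(h)\le\epsilon/12$, part (i) follows.

*Step 4: Part (ii).* Suppose the assertion fails. Throughout $\mathcal C_\beta$, every entry then has root mean squared error at most $\delta/2$, and every entry of a constant group has root mean squared error at most $\epsilon/24$. Fix $x\in\mathcal X$. For $e\in H(x)$,
$$
\mathbb E_x\hat\sigma_e\le(\mathbb E_{x^e}\mathcal L_{x,e}^4)^{1/4}(\mathbb E_{x^e}\hat\sigma_e^2)^{1/2}\le e^{24c_1^2}\epsilon/24\le\epsilon/12.
$$
The same bound holds when $x_e=0$, while $\mathbb E_x\hat\sigma_e\le-\delta/2$ when $x_e=-\delta$. As in (A.9), $\sum_e\mathbb E_x\hat\sigma_e\le-2m$. Hence $\mathbb E_x\mathbf 1_J^\top\hat\Sigma\mathbf 1_J\le2m-4m<0$, a contradiction. ∎

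**Proof of Theorem 3.4.** (i) Conditions (C2) and (C3) hold with $\rho=0$, and (C1) holds with probability tending to one. When it fails, output $I_p$. Since $\log(np)\le(1+a_2)\log n$, Proposition 3.1 shows that $S_h$ attains $C\psi_h$.

If $h_{\mathcal P}\ge h_2$, then $\psi_{h_2}\le2\psi^*$, and $S_{h_2}$ suffices. Otherwise $h_*\le C(h_{\mathcal P}\vee h_{\beta_0})\le1$ for large $n$. Taking $h=h_{\beta_g}\vee h_*$ in (3.3) shows that the proposed estimator attains $C\psi^*$.

(ii) We first prove the usual minimax bound
$$
\psi(\beta)\ge c\,h_\beta^\beta\qquad\text{for all }\beta\in[\beta_0,2]. \tag{A.10}
$$
Let $\epsilon=c_2\tau(h_\beta)$, where $0<c_2\le c_\varphi$ and $96c_2^2\le a_1$. For $1\le j\le p$, obtain $\Sigma^{(j)}$ by adding $\epsilon\varphi(u/h_\beta)$ to the $j$th diagonal entry of $I_p$. If $\psi(\beta)<\epsilon/2$, the events $F_j=\{\|\hat\Sigma-\Sigma^{(j)}(0)\|_{\max}\le\psi(\beta)\}$ are disjoint. Hölder's inequality and Lemma A.1, with $\Sigma_0=I_p$, then give
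$$
p/2\le\sum_j\mathbb P_j(F_j)\le(p\,n^{96c_2^2})^{1/4}\le p^{1/2}.
$$
This is false for large $n$, which proves (A.10).

Put $\psi_{\min}=\inf_\beta\psi(\beta)$. Since $m_{\mathcal P}^2\ge a_3K$, there is $c_3\in(0,1]$ such that Theorem 3.3(i) applies whenever $h_\beta\le h\le h_2\wedge c_3h_{\mathcal P}$. Take $c$ no larger than the constants in that theorem and in (A.10). For such $h$,
$$
\psi_{\min}<c\tau(h)\quad\Longrightarrow\quad\psi(\beta)\ge ch^\beta. \tag{A.11}
$$
To see this, choose $\beta'$ with $\psi(\beta')<c\tau(h)\le ch^\beta$. In the model supplied by Theorem 3.3(i), assign the exponent $\beta'$ to the constant groups and $\beta$ to the others. If $\psi(\beta)<ch^\beta$, attainment of $\psi$ would contradict that theorem.

By (A.10), $\psi_{\min}\ge c\tau(h_2)$. Define $h$ by $c\tau(h)=2\psi_{\min}$, so that $h\le h_2$, and put $h'=h\wedge c_3h_{\mathcal P}$. Apply (A.11) at $h'$ when $h_\beta\le h'$, and (A.10) otherwise. This gives
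$$
\psi(\beta)\ge c(h_\beta\vee h')^\beta\qquad\text{for all }\beta\in[\beta_0,2].
$$
If $h'=c_3h_{\mathcal P}$, then $\psi\ge cc_3^2\psi^*$. If $h'=h$, combine the last display with $\psi\ge\psi_{\min}=c\tau(h)/2$. We obtain $\psi\ge(c/4)\psi_{h\vee h_{\beta_0}}$. ∎

**Proof of Corollary 3.1.** The stated condition on $K$ is equivalent to $h_{\mathcal P}=O(h_{\beta_0})$. It is sufficient by Theorem 3.4(i).

Conversely, apply Theorem 3.4(ii) to $\psi(\beta)=Ch_\beta^\beta$. The second alternative would give $h=O(h_{\beta_0})$ at $\beta=\beta_0$, and $h_2=O(h)$ at $\beta=2$. These are incompatible for large $n$. The first alternative, at $\beta=\beta_0$, gives $h_{\mathcal P}=O(h_{\beta_0})$.

Finally, $K\ge(n/\log n)^{4/(4+d)}$ means that $h_{\mathcal P}\ge h_2$. Then $\psi^*\ge\psi_{h_2}/2$, so both alternatives give a single-bandwidth lower bound. ∎
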